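# Convergent Series Solutions for the Mass-Action Synaptic Channel With Re-uptake and Saturable, Non-uniformly Distributed Receptors

Claude

*Autonomous unpublished manuscript*

**Abstract**—A chemical synapse is a Diffusive Molecular Communication (DMC) system whose receiver has finitely many receptors. Exact time domain expressions for its channel impulse response (CIR) are known for uniformly distributed receptors that never saturate, while the saturating channel has been evaluated by time stepping. In this paper, we solve the nonlinear mass-action model of a three-dimensional cuboid cleft with re-uptake, glial uptake, degradation, and reversibly binding, saturable receptors of arbitrary bounded density. Molecules are released at a positive distance from the postsynaptic membrane. We derive two expansions of the received signal that converge for every number $N$ of released molecules. Convergence is uniform over all times if some clearance mechanism is present, and over bounded time intervals otherwise. After $n$ steps, the first expansion misses at most $Nq^n$ molecules, where $q<1$ is explicit and independent of $N$. The second is a resummed perturbation series. In one dimension, its terms are explicit, and the linear term is the CIR of Lotter, Ahmadzadeh, and Schober. Finally, for a single release with clearance, we prove that the signal lasts $\mu^{-1}\ln N+O(1)$ as $N\to\infty$, where $\mu$ is the decay rate of the receptor-free cleft.

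## I. Introduction

Cells commonly communicate by emitting molecules that diffuse to a receiver and bind there. The chemical synapse is a prominent example and serves as a template for synthetic DMC systems. Neurotransmitters cross the synaptic cleft, bind reversibly to postsynaptic receptors, and are eventually taken up or degraded. The balance of these processes determines both the signal strength and the inter-symbol interference (ISI).

Lotter, Ahmadzadeh, and Schober [1, Proposition 1] derived an exact eigenfunction series for a cleft with presynaptic re-uptake and reversible binding. They assume reflective side walls, uniformly distributed receptors, a homogenized postsynaptic membrane, and receptors that cannot be occupied. The first assumption was removed in [2]. Linear models with general binding and unbinding statistics are treated in [3]. All of these solutions rely on linearity, which is lost once molecules compete for receptors.

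In [4], saturation is described by a nonlinear boundary condition in one dimension, and the signal is computed from a discrete-time state-space model. The statistical model in [5] builds on this computation and notes the lack of a closed-form solution. Well-posedness is known for related bulk-surface systems [6]. Series solutions exist for neighboring nonlinear problems, but they are local. The series for nonlinear adsorption in [7] are short-time expansions. The perturbation series for bulk reactions in [8] is shown to converge when the product of reaction rate and time horizon is small, and is restarted for longer horizons.

We are not aware of an exact expansion for the saturating synapse that is valid for all release sizes and all times, even in one dimension.

This paper provides two such expansions (Propositions 1 and 2) without the four assumptions of [1] listed above. They apply to the deterministic mass-action model in a cuboid, with reversible binding and release away from the postsynaptic membrane. Uniformity over an infinite horizon requires clearance. The solution of [1] is recovered as the linear term (Corollary 1). We also determine how the signal duration grows with the size of a single release (Proposition 3).

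Several of our tools are classical: monotone iteration [9], decomposition into successive binding attempts [3], [10], the $L^1$ contractivity of monotone conservative maps [11], and resummation by conformal mapping [12]. The main new step is a stability estimate for the channel that is uniform in both time and $N$ (Lemma 2).

Section II introduces the model, Section III states the results, and Section IV concludes. The proofs are collected in the Appendix.

## II. System Model

### A. Geometry and Assumptions

The cleft is $\Omega=(0,a)\times B$, where $B$ is a rectangle, and we write $r=(x,\xi)$. The pre- and postsynaptic membranes lie at $x=0$ and $x=a$. We observe the channel for $t\in[0,T)$ and assume the following.

- **A1)** The diffusion coefficient $D$, the bimolecular binding rate $k_a$, and the dissociation rate $\kappa_d$ are positive constants. The re-uptake coefficient $\kappa_r$, the degradation rate $\kappa_e$, and the glial uptake coefficient $\kappa_g$ of each side wall are finite nonnegative constants.
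- **A2)** The receptor density $\rho(\xi)\ge0$ is bounded and measurable, and $R=\int_B\rho\,d\xi>0$.
- **A3)** A total of $N\ge 0$ molecules is released according to a probability measure $\Pi$ on $[0,x_*]\times\bar B\times[0,T)$, where $x_*<a$.
- **A4)** If at least one of the coefficients $\kappa_r,\kappa_e,\kappa_g$ is positive (*clearance*), then $T=\infty$. Otherwise, $T$ is finite but arbitrary.

A2 admits individual receptor disks and clusters. A3 admits point releases, planar releases, and finite release trains.

The cleft is initially empty, and the concentration obeys

$$\partial_tC=D\Delta C-\kappa_eC+N\Pi. \tag{1}$$

### B. Pre- and Postsynaptic Neurons

With $\partial_n$ denoting the outward normal derivative, uptake is described by

$$D\partial_xC=\kappa_rC\ \text{ at }x=0,\qquad -D\partial_nC=\kappa_gC\ \text{ on the side walls}. \tag{2}$$

Let $\theta(\xi,t)$ be the local fraction of occupied receptors, with $\theta(\xi,0)=0$. Writing a dot for $\partial_t$, mass action gives

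$$-D\partial_xC=\rho\dot\theta,\qquad \dot\theta=k_aC(1-\theta)-\kappa_d\theta\qquad\text{at }x=a. \tag{3}$$

We put $\hat\rho=\sup\rho$, $\varrho=\rho/\hat\rho\in[0,1]$, and $\kappa_a=k_a\hat\rho$. Unless $\kappa_d$ is displayed, time is measured in units of $1/\kappa_d$, so that $\kappa_d=1$.

### C. Channel Impulse Response

The received signal, which is the CIR in the case of a single release, is

$$h(t)=\int_B\rho(\xi)\theta(\xi,t)\,d\xi. \tag{4}$$

We work with the integral form of (1)–(3). Let

$$G(r,r',t)=g(x,x',t)P(\xi,\xi',t)$$

be the Green's function of (1), (2) with a reflecting boundary at $x=a$. The factor $e^{-\kappa_et}$ is included in $g$. Let $\tilde G=\tilde gP$ be the Green's function with $-D\partial_xC=\kappa_aC$ at $x=a$ instead. These kernels are the classical trigonometric series of [13, Ch. 14]. They are positive and symmetric, and $P$ defines a semigroup $P_t$ with $P_t1\le1$. Define

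$$F(r,t)=\int_{t'<t}G(r,r',t-t')\,\Pi(dr',dt'),\qquad V\varphi(r,t)=\hat\rho\int_0^t\!\!\int_BG(r,(a,\xi'),t-s)\varphi(\xi',s)\,d\xi'ds, \tag{5}$$

and define $\tilde F,\tilde V$ in the same way from $\tilde G$. Their scaled values at $x=a$ are

$$f=k_aF|_{x=a},\quad \tilde f=k_a\tilde F|_{x=a},\quad \mathcal G=k_aV|_{x=a},\quad \mathcal Q=k_a\tilde V|_{x=a}. \tag{6}$$

The operators $\mathcal G$ and $\mathcal Q$ are time convolutions with $\gamma(t)P_t$ and $\chi(t)P_t$, where $\gamma=\kappa_ag(a,a,\cdot)$ and $\chi=\kappa_a\tilde g(a,a,\cdot)$. In particular, they commute. We write $\|\cdot\|$ for the supremum norm on $B\times[0,T)$. Since $x_*<a$, we have $0<\|f\|<\infty$.

Three standard facts are used below. Duhamel's formula gives

$$F=\tilde F+\tilde Vf,\qquad V=\tilde V(I+\mathcal G),\qquad\text{and hence}\quad(I-\mathcal Q)(I+\mathcal G)=I. \tag{7}$$

Mass balance gives

$$\int_\Omega\tilde G(r,r',t)\,dr+\kappa_a\int_0^t\!\!\int_B\tilde G((a,\xi),r',s)\,d\xi\,ds\le1. \tag{8}$$

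Decomposition at the first passage from $x$ to $a$ gives

$$g(a,x,\cdot)=p_x*g(a,a,\cdot), \tag{9}$$

where $*$ is time convolution and $p_x$ is a nonnegative measure of mass at most one.

A *solution* of (1)–(3) is understood in the mild sense. That is, $C=NF-V(\varrho\dot\theta)$, the function $\dot\theta$ is bounded on bounded time intervals, and $u=k_aC|_{x=a}$ satisfies

$$u=Nf-\mathcal G(\varrho\dot\theta),\qquad\dot\theta=u(1-\theta)-\theta,\qquad\theta(\cdot,0)=0. \tag{10}$$

By (7), the formulas for $u$ and $C$ are equivalent to

$$u=N\tilde f+\mathcal Q(u-\varrho\dot\theta),\qquad C=N\tilde F+\tilde V(u-\varrho\dot\theta). \tag{11}$$

## III. Analytical Channel Model

### A. Molecule Concentration

Both expansions involve the return probability

$$q=\|\mathcal Q1\|=\sup_\xi\int_0^T\chi(t)\,P_t1(\xi)\,dt. \tag{12}$$

Under A4, $q<1$. Indeed, $\chi>0$ and $\int_0^\infty\chi\le1$, which settles the case $T<\infty$. It also settles the case $\kappa_g>0$, where $P_t1\to0$ uniformly. If $\kappa_r+\kappa_e>0$, then $\Gamma=\int_0^\infty\gamma$ is finite, and $\gamma=\chi+\chi*\gamma$ gives $\int_0^\infty\chi=\Gamma/(1+\Gamma)$. For $\kappa_r>0$, the stationary one-dimensional problem bounds $\Gamma$ and yields

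$$\frac1{1-q}\le1+\kappa_a\Big(\frac1{\kappa_r}+\frac aD\Big). \tag{13}$$

The first expansion adds one binding attempt at a time. Starting from $u^{(0)}=0$, set

$$
\begin{aligned}
\theta^{(n)}(\xi,t)&=\int_0^tu^{(n)}(\xi,s)\exp\Big(-\int_s^t\big(1+u^{(n)}(\xi,s')\big)ds'\Big)ds,\\
Y^{(n)}&=(1-\varrho)u^{(n)}+\varrho\,\theta^{(n)}(1+u^{(n)}),\\
C^{(n)}&=N\tilde F+\tilde VY^{(n)},\qquad u^{(n+1)}=k_aC^{(n)}|_{x=a},
\end{aligned} \tag{14}
$$

and $h^{(n)}=\int_B\rho\theta^{(n)}d\xi$. Each step only integrates known functions.

**Proposition 1:** Under A1–A4, problem (1)–(3) has a unique solution for every $N\ge0$. It satisfies $0\le\theta\le1$, and $u$ is nonnegative and bounded. Moreover, $C^{(n)}\uparrow C$ and $h^{(n)}\uparrow h$, and for all $n\ge0$ and $t\in[0,T)$,

$$\int_\Omega\big(C-C^{(n)}\big)(r,t)\,dr+h(t)-h^{(n)}(t)\le Nq^n. \tag{15}$$

*Proof:* See Appendix A. ∎

The ratio $q$ does not depend on $N$ or $\Pi$, and it depends on the receptors only through $\kappa_a$. For uniform receptors and the parameters of [2, Table I], (13) gives $q\le0.921$. With $N=3000$, one hundred steps then leave an error below one molecule at all times, however strong the saturation.

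The second expansion separates the dependence on $N$ from the dependence on space and time. Let

$$\mathcal E\varphi(\xi,t)=\int_0^te^{-(t-s)}\varphi(\xi,s)\,ds,\qquad\mathcal B\varphi=(1-\varrho)\varphi+\varrho\,\mathcal E\varphi.$$

For $n\ge1$, define the following functions, none of which depends on $N$:

$$
\begin{aligned}
S_n&=-\sum_{j=1}^{n-1}u_j\theta_{n-j},\\
u_n&=\sum_{k\ge0}(\mathcal Q\mathcal B)^k\Big[\mathbb 1(n=1)\tilde f+\mathcal Q\big(\varrho(\mathcal ES_n-S_n)\big)\Big],\qquad\theta_n=\mathcal E(u_n+S_n),\\
C_n&=\mathbb 1(n=1)F-V(\varrho\dot\theta_n),\qquad h_n=\int_B\rho\theta_n\,d\xi.
\end{aligned} \tag{16}
$$

The sum over $k$ converges because $\mathcal Q\mathcal B$ has norm at most $q$. The pair $(C_1,h_1)$ solves the model without saturation for $N=1$.

Since $\gamma(t)\sim\kappa_a/\sqrt{\pi Dt}$ as $t\to0$, we can fix $\tau>0$ such that

$$(\gamma*\gamma)(t)\le\gamma(t)/4\qquad\text{for }0<t\le\tau. \tag{17}$$

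With $H_*=\sup_\xi G((a,\xi),(a,\xi),\tau)$, put

$$L=\max\{1,16k_aRH_*\},\qquad\beta=\frac{(1-q)^4}{2^{13}L^4},\qquad N_*=\frac{\beta L}{\|f\|},\qquad\nu=\frac{2\beta}\pi. \tag{18}$$

Finally, define numbers $e_{nk}$ by

$$\psi(\zeta)=N_*\Big[\Big(\frac{1+\zeta}{1-\zeta}\Big)^\nu-1\Big],\qquad\psi(\zeta)^k=\sum_{n\ge k}e_{nk}\zeta^n. \tag{19}$$

**Proposition 2:** Under A1–A4, the solution $(u,\theta)$ extends holomorphically in $N$, with respect to the supremum norm, to the sector $\Sigma=\{N\in\mathbb C:|\arg(N+N_*)|<\beta\}$. For every $N\ge0$, let

$$\zeta=\tanh\Big(\frac{\ln(1+N/N_*)}{2\nu}\Big)\in[0,1).$$

Then

$$C(r,t)=\sum_{n=1}^\infty\zeta^n\sum_{k=1}^ne_{nk}C_k(r,t),\qquad h(t)=\sum_{n=1}^\infty\zeta^n\sum_{k=1}^ne_{nk}h_k(t). \tag{20}$$

The first series converges uniformly on every set on which $F$ is bounded. Truncating the second after $n$ terms causes an error of at most $2R\,\zeta^{n+1}/(1-\zeta)$ for all $t\in[0,T)$.

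*Proof:* See Appendices B and C. ∎

Thus, the small-signal coefficients $h_k$ determine the response to arbitrarily large releases through one explicit formula. For fixed channel parameters and accuracy, the number of terms required grows at most polynomially in $N$. The degree of this bound is large, because we have not optimized $\beta$. For numerical work, (15) is the much stronger guarantee.

### B. Channel Impulse Response

We now specialize to the setting of [1], retaining saturation. Let $\rho$ be constant and $\kappa_g=\kappa_e=0$. Let the release take place at $t=0$, uniformly over the plane $x=x_0<a$. Then the solution does not depend on $\xi$, and $c=|B|C$ satisfies the boundary condition of [4],

$$-D\partial_xc(a,t)=\dot h=\kappa_a(1-h/R)\,c(a,t)-\kappa_dh. \tag{21}$$

Without the factor $1-h/R$, the evolution of $(c,h)$ is self-adjoint for the squared norm $\int_0^ac^2dx+(\kappa_d/\kappa_a)h^2$. Its quadratic form is

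$$D\int_0^a(\partial_xc)^2dx+\kappa_rc(0)^2+\kappa_a\big(c(a)-\kappa_dh/\kappa_a\big)^2. \tag{22}$$

The form domain embeds compactly, so there is an orthonormal eigenbasis $(Z_m,b_m)$ with increasing eigenvalues $\lambda_m=D\alpha_m^2$. These are the modes of [1]. Namely, $Z_m(x)\propto D\alpha_m\cos\alpha_mx+\kappa_r\sin\alpha_mx$, where the $\alpha_m$ are the positive roots of

$$\big[D^2\alpha^3-(\kappa_a\kappa_r+D\kappa_d)\alpha\big]\sin a\alpha=\big[D(\kappa_a+\kappa_r)\alpha^2-\kappa_d\kappa_r\big]\cos a\alpha. \tag{23}$$

If $\kappa_r=0$, a constant mode with eigenvalue zero is added.

**Corollary 1:** In this setting, the functions $c_n=|B|C_n$ and $h_n$ in (20) are

$$c_n(x,t)=\sum_mZ_m(x)A_{mn}(t),\qquad h_n(t)=\sum_mb_mA_{mn}(t), \tag{24}$$

where $A_{m1}(t)=Z_m(x_0)e^{-\lambda_mt}$ and, for $n\ge2$,

$$A_{mn}(t)=-\frac{\lambda_mb_m}R\int_0^te^{-\lambda_m(t-s)}\sum_{j=1}^{n-1}c_j(a,s)h_{n-j}(s)\,ds. \tag{25}$$

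For each $n$ and $t>0$, all integrals may be evaluated term by term, and the resulting multiple series converge absolutely.

*Proof:* See Appendix D. ∎

The case $n=1$ is [1, Proposition 1] for $\kappa_d>0$ and $x_0<a$. The first saturation correction is

$$h_2(t)=-\frac1R\sum_{m,j,k}\lambda_mb_m^2\,Z_j(a)Z_j(x_0)\,b_kZ_k(x_0)\,\frac{e^{-(\lambda_j+\lambda_k)t}-e^{-\lambda_mt}}{\lambda_m-\lambda_j-\lambda_k}, \tag{26}$$

where the fraction is read as $te^{-\lambda_mt}$ if its denominator vanishes.

### C. Signal Duration

We return to the general model. For $0<\eta<1$, we measure the extent of ISI by

$$t_\eta(N)=\sup\{t:h(t)\ge\eta R\}.$$

**Proposition 3:** Assume A1–A4 with clearance, and let all molecules be released at $t=0$. Let $\mu>0$ be the smallest decay rate in the eigenfunction series of $G$. With $\eta$ and all other parameters fixed,

$$t_\eta(N)=\frac{\ln N}\mu+O(1)\qquad\text{as }N\to\infty. \tag{27}$$

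*Proof:* See Appendix E. ∎

The leading term does not depend on the number, arrangement, or kinetics of the receptors. In contrast, in the setting of Corollary 1 with $\kappa_r>0$, the first-term approximation of [1] would predict $\lambda_1^{-1}\ln N$.

To compare the two, let $X$ be the normalized lowest mode of $g$. It is largest at $x=a$, so $X(a)^2\ge1/a$. Inserting $(X,\kappa_aX(a)/\kappa_d)$ into the Rayleigh quotient of (22) gives $\mu/\lambda_1\ge1+\kappa_a/(a\kappa_d)$. Extrapolating the linear model to $N\to\infty$ therefore overestimates the duration by at least this factor. This is consistent with the faster clearance under saturation observed numerically in [4].

## IV. Conclusions

The exact solution of the linear synaptic channel has been extended to saturable receptors of arbitrary bounded density in a three-dimensional cuboid. One expansion has the error bound $Nq^n$. The other expresses the response to any release size through coefficients that do not depend on that size. With clearance, both hold uniformly over all times.

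The results concern the deterministic mass-action model and do not describe finite-particle fluctuations. The boundary cases $\kappa_d=0$ and $x_0=a$, which the linear result in [1] admits, are not treated.

## Appendix

### A. Proof of Proposition 1

*Uniqueness.* Here, $N$ may be complex. By (10), $j=\dot\theta$ satisfies

$$j=\big(Nf-\mathcal G(\varrho j)\big)\Big(1-\int_0^tj\Big)-\int_0^tj.$$

On a bounded time interval, use the norm $\sup e^{-pt}|\cdot|$. The operators $\mathcal G$ and $\int_0^t$ have norms at most $\int_0^\infty e^{-pt}\gamma\,dt$ and $1/p$, and both tend to zero as $p\to\infty$. For large $p$, the norm of the difference of two bounded solutions is therefore at most half of itself, so it vanishes.

*Existence.* If $u\ge0$ and $\dot\theta=u(1-\theta)-\theta$ with $\theta(0)=0$, then $\theta$ is given by the integral in (14), and

$$1-\theta(t)=e^{-\int_0^t(1+u)}+\int_0^te^{-\int_s^t(1+u)}ds.$$

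Hence $0\le\theta\le1$, and $\theta$ is nondecreasing in $u$. The same monotonicity holds for

$$u-\varrho\dot\theta=(1-\varrho)u+\varrho\theta(1+u)\in[0,1+u].$$

By induction, all sequences in (14) are nondecreasing. Moreover, $\|u^{(n+1)}\|\le N\|f\|+q(1+\|u^{(n)}\|)$, so the $u^{(n)}$ are uniformly bounded. By dominated convergence, the limits satisfy (11) and the equation for $\theta$, and thus (10).

*Error bound.* Fix $t$, and let $d$ denote the forward difference in the upper index, e.g., $du^{(k)}=u^{(k+1)}-u^{(k)}$. Put

$$m_k=\hat\rho\int_0^t\!\!\int_Bdu^{(k)},\qquad y_k=\hat\rho\int_0^t\!\!\int_BdY^{(k)}=m_k-dh^{(k)}(t),$$

where the integrals are over $\xi$ and time. We have $dY^{(k)}\ge0$, $dC^{(k)}=\tilde VdY^{(k)}$, and $du^{(k+1)}=\mathcal QdY^{(k)}$.

The symmetry of $P$ and (12) give $m_{k+1}\le qy_k\le qm_k$. Since $du^{(0)}=N\tilde f$, (8) gives $m_0\le N$. Applying (8) to $\tilde VdY^{(k)}$ gives $\int_\Omega dC^{(k)}+m_{k+1}\le y_k$, that is,

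$$\int_\Omega dC^{(k)}+dh^{(k)}\le m_k-m_{k+1}.$$

Summing over $k\ge n$ bounds the left-hand side of (15) by $m_n\le Nq^n$. ∎

### B. Stability Uniformly in $N$ and $t$

Fix $N\ge0$, and put $\omega=L+Nf$ and $\|\varphi\|_\omega=\|\varphi/\omega\|$.

**Lemma 1:** If $\varphi$ and $\dot\varphi$ are bounded and $\varphi(\cdot,0)=0$, then

$$\|\mathcal G(\varrho\dot\varphi)\|_\omega\le\tfrac14\|\dot\varphi\|_\omega+\tfrac18\|\varphi\|. \tag{28}$$

The same holds with all norms restricted to $t\le T'<T$.

*Proof:* The function $\gamma$ is a sum of nonincreasing exponentials with nonnegative weights. It is therefore nonincreasing and log-convex. Let $\gamma_\tau=\gamma\,\mathbb 1(t\le\tau)$. For $0<s<\tau\le t$, log-convexity gives

$$\frac{\gamma(t-s)}{\gamma(t)}\le\frac{\gamma(\tau-s)}{\gamma(\tau)}.$$

Together with (17), this shows $\gamma_\tau*\gamma\le\gamma/4$ for all $t>0$. By (9), it follows that $\gamma_\tau*g(a,x,\cdot)\le g(a,x,\cdot)/4$. Also, (17) at $t=\tau$ and monotonicity give $\int\gamma_\tau\le1/4$.

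Let $\mathcal G_\tau$ be convolution with $\gamma_\tau(t)P_t$. The semigroup property of $P_t$ now yields $\mathcal G_\tau f\le f/4$. Since also $\mathcal G_\tau1\le1/4$, we get

$$|\mathcal G_\tau(\varrho\dot\varphi)|\le\tfrac14\|\dot\varphi\|_\omega\,\omega.$$

The remainder $(\mathcal G-\mathcal G_\tau)(\varrho\dot\varphi)$ vanishes for $t\le\tau$. For $t>\tau$, write $H(s)=G((a,\xi),(a,\xi'),s)$. After integration by parts, the remainder equals

$$k_a\int_B\rho(\xi')\Big[H(\tau)\varphi(\xi',t-\tau)+\int_\tau^t\dot H(s)\varphi(\xi',t-s)\,ds\Big]d\xi'.$$

The eigenfunction series has the form $H(s)=\sum_i\phi_i(\xi)\phi_i(\xi')e^{-\mu_is}$ with $\mu_i\ge0$. Hence, both $|H(\tau)|$ and $\int_\tau^\infty|\dot H|$ are at most $\sum_i|\phi_i(\xi)\phi_i(\xi')|e^{-\mu_i\tau}$. By the Cauchy–Schwarz inequality, this sum is at most $H_*$. The remainder is thus bounded by $2k_aRH_*\|\varphi\|\le\omega\|\varphi\|/8$. ∎

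Let $(u,\theta)$ be the solution from Proposition 1. Since $|\dot\theta|\le1+u$, (10) and (28) give

$$\|1+u\|_\omega\le1+\tfrac14\|1+u\|_\omega+\tfrac18.$$

Thus $\|1+u\|_\omega\le3/2$. Using (28) again, we get $|u-Nf|\le\omega/2$, and so $\omega\le2(L+u)$. In summary,

$$\frac\omega{2L}\le1+u\le\frac{3\omega}2. \tag{29}$$

Put $\delta=(1-q)/2\le1/2$ and $M=8L^2/\delta^2$, so that $\beta=1/(8M^2)$.

**Lemma 2:** For every bounded complex function $S$, the linearized system

$$\dot w+(1+u)w=(1-\theta)v+S,\qquad v=-\mathcal G(\varrho\dot w),\qquad w(\cdot,0)=0, \tag{30}$$

has a unique solution, and $\max\{\|w\|,\|v\|_\omega\}\le M\|S\|_\omega$.

*Proof:* On each bounded time interval, the equation for $\dot w$ is a contraction in the weighted norm of Appendix A. It therefore has a unique bounded solution there. It suffices to prove the estimate on such an interval, where all norms are finite. We normalize $\|S\|_\omega=1$.

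*Step 1: reduction to a source with bounded local time integrals.* Let $\dot w_1+(1+u)w_1=S$ with $w_1(\cdot,0)=0$. By (29), $|S|\le2L(1+u)$. Hence $\|w_1\|\le2L$ and $\|\dot w_1\|_\omega\le3L+1\le4L$. By (28), $v_1=-\mathcal G(\varrho\dot w_1)$ satisfies $\|v_1\|_\omega\le5L/4$.

The pair $(v_2,w_2)=(v-v_1,w-w_1)$ solves (30) with the source $\sigma=(1-\theta)v_1$. By (29) and (10),

$$|\sigma|\le\tfrac52L^2(1-\theta)(1+u)=\tfrac52L^2(1+\dot\theta).$$

Define $J\varphi(\xi,t)=\int_0^te^{-\delta(t-s)}\varphi(\xi,s)\,ds$ and $[\varphi]=\|J|\varphi|\|$. If $\varphi(\cdot,0)=0$, then $J\dot\varphi=\varphi-\delta J\varphi$. Consequently, $J(1+\dot\theta)\le1/\delta+1\le3/(2\delta)$, and

$$[\sigma]\le\frac{15L^2}{4\delta}.$$

This bound does not depend on $N$.

*Step 2: the bound on $w$.* For almost every $t$,

$$\partial_t|w_2|+(1+u)|w_2|\le(1-\theta)|v_2|+|\sigma|.$$

We apply $J$ and use $1+u-\delta\ge(1-\delta)(1+u)$ to obtain

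$$|w_2|+(1-\delta)J\big((1+u)|w_2|\big)\le J\big((1-\theta)|v_2|\big)+J|\sigma|. \tag{31}$$

By (7), $v_2=\mathcal Qy$, where

$$y=v_2-\varrho\dot w_2=(1-\varrho)v_2+\varrho\big(\theta v_2+(1+u)w_2-\sigma\big).$$

Since $\varrho$ does not depend on time, (31) implies

$$J|y|\le\frac{J|v_2|+2J|\sigma|}{1-\delta}.$$

The operators $J$ and $\mathcal Q$ are positive and commute. Therefore, $(1-\delta)[v_2]\le q([v_2]+2[\sigma])$. As $1-\delta-q=\delta$, this means $[v_2]\le2q[\sigma]/\delta$. Now (31) gives

$$\|w_2\|\le[v_2]+[\sigma]\le\frac{2[\sigma]}\delta\le\frac{15L^2}{2\delta^2}.$$

Adding $\|w_1\|\le2L\le L^2/(2\delta^2)$ yields $\|w\|\le M$.

*Step 3: the bound on $v$.* By (29) and (30), $\|\dot w\|_\omega\le\frac32M+\|v\|_\omega+1$. Inserting this into (28) gives $\|v\|_\omega\le(2M+1)/3\le M$. ∎

### C. Proof of Proposition 2

Fix $N\ge0$, and let $\varepsilon\in\mathbb C$ satisfy $|\varepsilon|<\beta N+N_*$. By (18), $\|\varepsilon f\|_\omega\le\beta$. Let $(v,w)$ be the solution of (30), which is linear in $S$. Direct substitution shows that $(u+\varepsilon f+v,\ \theta+w)$ solves (10) with $N+\varepsilon$ in place of $N$ whenever

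$$S=\Psi_\varepsilon(S):=\varepsilon f(1-\theta-w)-vw. \tag{32}$$

On the ball $\|S\|_\omega\le2\beta$, Lemma 2 gives

$$\|\Psi_\varepsilon(S)\|_\omega\le\beta(1+2M\beta)+4M^2\beta^2\le2\beta.$$

The Lipschitz constant of $\Psi_\varepsilon$ on this ball is at most

$$M\beta+4M^2\beta=\frac1{8M}+\frac12<1.$$

The iterates of $\Psi_\varepsilon$ starting from zero are polynomials in $\varepsilon$ and converge uniformly on the disk. Hence, the fixed point is holomorphic in $\varepsilon$. The corresponding solution satisfies $|\theta+w|\le1+2M\beta\le2$.

For fixed $N$, the norms $\|\cdot\|_\omega$ and $\|\cdot\|$ are equivalent. By the uniqueness in Appendix A, the solutions obtained from different disks agree on overlaps. Thus, $u$, $\theta$, and $\dot\theta$ are holomorphic in the supremum norm on the union of all these disks, and $|h|\le2R$ there.

This union contains $\Sigma$. Indeed, for $N>0$ and $|\phi|<\beta$, the distance from $-N_*+Ne^{i\phi}$ to $N$ is less than $N_*+\beta N$.

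The solution vanishes at $N=0\in\Sigma$. By (10) and (11), its Taylor coefficients there are bounded functions satisfying

$$\dot\theta_n+\theta_n=u_n+S_n,\qquad u_n=\mathbb 1(n=1)\tilde f+\mathcal Q(u_n-\varrho\dot\theta_n).$$

The first equation gives $\theta_n=\mathcal E(u_n+S_n)$, and hence $u_n-\varrho\dot\theta_n=\mathcal Bu_n+\varrho(\mathcal ES_n-S_n)$. Inverting $I-\mathcal Q\mathcal B$ gives (16).

The function $\psi$ maps the unit disk conformally onto $\Sigma$, with $\psi(0)=0$. Its inverse on $[0,\infty)$ is the stated formula for $\zeta$. After composition with $\psi$, the solution is holomorphic on the unit disk, so its Taylor series converges there. By (19), this series is (20). Cauchy's estimate bounds each coefficient of the series for $h$ by $2R$, which proves the error bound.

For the concentration, it remains to check that $V$ is bounded in the supremum norm. By (9), and since $P_t1$ is nonincreasing in $t$, we have $k_aV1\le\|\mathcal G1\|$. The identity $\mathcal G1=\mathcal Q(1+\mathcal G1)$, applied on bounded time intervals, gives $\|\mathcal G1\|\le q/(1-q)$. The claim now follows from $C=\psi(\zeta)F-V(\varrho\dot\theta)$. ∎

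### D. Proof of Corollary 1

For $n=1$, (24) is the spectral expansion of the linear problem. For $n\ge2$, the function $c_n$ solves the diffusion equation with zero initial data, the re-uptake condition, and

$$-D\partial_xc_n(a,t)=\dot h_n=\kappa_ac_n(a,t)-\kappa_dh_n-\frac{\kappa_a}R\sum_{j=1}^{n-1}c_j(a,t)h_{n-j}.$$

The eigenvectors satisfy $DZ_m'(a)=\lambda_mb_m=\kappa_db_m-\kappa_aZ_m(a)$. Put $A_{mn}=\int_0^ac_nZ_m\,dx+(\kappa_d/\kappa_a)h_nb_m$. Integrating by parts twice gives

$$\dot A_{mn}=-\lambda_m\int_0^ac_nZ_m\,dx-\lambda_mb_mc_n(a,t)+\frac{\lambda_mb_m}{\kappa_a}\dot h_n=-\lambda_mA_{mn}-\frac{\lambda_mb_m}R\sum_{j=1}^{n-1}c_j(a,t)h_{n-j},$$

which is (25).

By (23), $\alpha_m$ grows linearly in $m$. The $Z_m$ are sinusoids with $L^2$ norm at most one, so they are uniformly bounded. For large $m$, $b_m=\kappa_aZ_m(a)/(\kappa_d-\lambda_m)=O(m^{-2})$. Furthermore, $\sum_me^{-\lambda_mt}=O(t^{-1/2})$ on bounded time intervals.

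Now replace all coefficients in (24), (25) by their absolute values, and $Z_m(x)$ by $\sup|Z_m|$. The resulting majorants of $c_1$ and $h_1$ are $O(t^{-1/2})$ and $O(1)$. Since $t^{-1/2}*t^{-1/2}$ is constant, induction shows that the majorants for each $n\ge2$ are bounded on bounded intervals. This justifies both the evaluation at $x=a$ and the termwise integration. ∎

### E. Proof of Proposition 3

The lowest mode of $G$ is simple and strictly positive on $\bar\Omega$. Hence, there are $k_1,k_2,t_1>0$ such that

$$k_1e^{-\mu t}\le f(\xi,t)\le k_2e^{-\mu t}\qquad\text{for }t\ge t_1.$$

Put $t_N=\mu^{-1}\ln N$. Below, $A>0$ is a constant to be chosen, $N$ is large, and $K$ denotes constants independent of $N$ and $A$.

*Lower bound.* By (29), $1+u\ge\Lambda:=k_1e^{\mu A}/(2L)$ on $[t_N-A-1,\,t_N-A]$. Since $\partial_t(1-\theta)=1-(1+u)(1-\theta)$, we obtain

$$1-\theta(\xi,t_N-A)\le e^{-\Lambda}+1/\Lambda.$$

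For sufficiently large $A$, this is less than $1-\eta$. Then $t_\eta\ge t_N-A$.

*Upper bound.* Let $U(t)=\hat\rho\int_t^\infty\!\int_Bu\,d\xi\,ds$ and $\bar\gamma(t)=\gamma(t)\sup_\xi P_t1$. The function $\bar\gamma$ is $O(t^{-1/2})$ at zero and $O(e^{-\mu t})$ at infinity. Integrating (10) gives

$$\int_t^{t'}u=N\int_t^{t'}f+\mathcal G(\varrho\theta)(t)-\mathcal G(\varrho\theta)(t').$$

We drop the last term, which is nonpositive, let $t'\to\infty$, and integrate over $B$. For $t\ge t_N$, this yields

$$U(t)\le Ke^{-\mu(t-t_N)}+(\bar\gamma*h)(t). \tag{33}$$

Since $h\le R$, we have $U(t_N)\le K$. By (10), $\dot h+h\le-\dot U$, and so $\int_{t_N}^\infty h\le R+U(t_N)\le K$. Integrating (33) now gives

$$\int_{t_N}^\infty U\,dt\le K+\int_0^\infty\bar\gamma(s)(Rs+K)\,ds\le K.$$

As $U$ is nonincreasing, $U(t_N+A)\le K/A$. Using $\dot h+h\le-\dot U$ once more, we find

$$h(t)\le Re^{-A}+K/A\qquad\text{for all }t\ge t_N+2A.$$

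For sufficiently large $A$, the right-hand side is less than $\eta R$. Then $t_\eta\le t_N+2A$. ∎
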